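# Flatter Language Models Provably Transfer: The Excess Trace of Hessian Controls Downstream Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Language models with the same pre-training loss can differ downstream, and Liu, Xie, Li and Ma observed that the flatter ones do better. They proved this for one synthetic language, one task and the exactly flattest model, and left the general case open. We prove it for every non-degenerate language, every normalized backbone followed by a ReLU head, and every task that is a Lipschitz function of the conditional probability. The trace of Hessian has an explicit floor, and the error of a linear probe is at most a constant times the *excess* over this floor. Up to constants and logarithmic factors in the width, the least excess attainable at width $m$ equals the least worst-case error of *any* class of predictors of VC dimension $m$. Thus the flattest models are nearly optimal representations, and with $n$ labels a linear probe on them nearly matches every learning algorithm. The results apply to HMMs, PCFGs and topic models with generic emissions. For $k$ topics, both the least excess and the downstream error have order $m^{-2/(k-1)}$, while other models with the same loss and architecture have constant error.

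## 1 Introduction

Most theories of pre-trained language models start from a small pre-training loss. They conclude that a task is solvable when it is a *linear* function of the conditional probability of the missing token [2, 3].

Liu, Xie, Li and Ma [1] showed experimentally that this picture is incomplete. They compared models in the *saturation regime*, where the loss is minimal. Models with a smaller trace of Hessian transferred better, and larger models were both flatter and better. Their features even beat a "look-up table" that outputs the true conditional probability.

The same paper proves that SGD decreases the trace of Hessian in this regime. It proves the step from flatness to transfer only for a bracket language with squared loss, where the downstream target is the function already fitted in pre-training. That example cannot show why a flat model should solve tasks it was never trained to compute, and the authors ask for a general theory.

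We give one for models with a ReLU head. The relevant quantity is the amount by which the trace exceeds a floor determined by the language. We prove three statements about this *excess trace*.

- **Flatter models transfer.** Every Lipschitz function of the conditional probability has a linear probe whose squared error is at most a constant times the excess trace. The constant does not depend on the sentence length, the model size or any weight norm.
- **Larger models are flatter.** The least excess trace decays with the width of the head like the error of quantizing the conditional probabilities of the language.
- **The flattest models are nearly optimal.** For each language, they match the best representation that could be designed for these tasks, up to constants and logarithmic factors in the width.

The mechanism is simple. The logits are a nonnegative combination of the output vectors of the active neurons. The loss fixes the weighted mean of these vectors, and the excess trace bounds their variance. When the variance is small, nonlinear functions almost commute with averaging, so a linear probe can compute them.

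Section 3 identifies the floor, and Section 4 proves the transfer bounds. Section 5 determines the least excess trace at each width. Section 6 treats latent-variable languages and shows the limits of what flatness can guarantee. Like the transfer theorem of [1], our results concern the loss landscape. We do not prove that SGD reaches a small excess trace.

## 2 Related Work

**Language modeling and downstream adaptation.** Saunshi et al. [2] study "natural" tasks, which are linear in the conditional probability. Wei et al. [3] obtain such tasks from HMMs. These guarantees are identical for all models with the same predictions. Our tasks are nonlinear, and such guarantees cannot hold for them (Proposition 6.2). Further experiments relating flatness to transfer appear in [4, 5]. The bound in [4] involves the divergence between the source and target distributions, and does not describe the learned features.

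**Implicit bias in supervised learning.** Noisy SGD decreases the trace of Hessian among minimizers [6, 7, 8]. Flattest interpolators generalize in matrix recovery [9, 10] and in certain two-layer networks [11, 12]. Flatness also limits the sensitivity of a network to its inputs and hidden states [13]. These results concern the task used for training.

Our floor is a cross-entropy version of the Cauchy–Schwarz bounds in [1] and in Wen, Li and Ma [11]. Both papers analyze the equality case for scalar outputs, and [11] shows that memorizing networks attain it. Our contribution is what *near*-equality implies for vector outputs, and how near to equality a model of a given width can come.

**Localized features and approximation widths.** Sengupta et al. [14] derive localized nonnegative features from a different objective, similarity matching. Quantization error is treated in [15], approximation by classes of finite pseudo-dimension in [16], and the asymptotic order of widths for general measures in [17]. Our finite-scale comparison adapts the radius-and-greedy-selection method of Mettu and Plaxton [18].

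## 3 The Existence of a Flatness Floor in Language Modeling

### 3.1 Formulations

**Language modeling.** A context $x$ is a sentence with a masked position, or a prefix. It is drawn from a distribution with finite support. The missing token $y\in[c]$ has conditional law $p_x$. Let $V\subset\mathbb R^c$ be the space of vectors with zero sum, of dimension $r=c-1$. The true logit vector $f_x$ is the projection of $\log p_x$ onto $V$. We write $\mathcal F$ for the set of these vectors and $\mu$ for the law of $f_x$.

**Assumption 3.1.** There are $\kappa,\alpha\in(0,1)$ such that

(i) $p_x(y)\ge\kappa$ for all $x,y$;

(ii) $\|f-tf'\|\ge\alpha|1-t|$ for all $f,f'\in\mathcal F$ and $t\ge0$.

Condition (ii) says that changing the temperature of one conditional law of the language never produces another. It holds for generic latent-variable languages (Theorem 6.1) and cannot be dropped (Proposition 6.2).

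The assumption is in force unless stated otherwise. The letter $C$ denotes a constant that depends only on $\kappa,\alpha$ and may change between occurrences. Note that $c\le1/\kappa$.

**Models.** A *backbone* $\varphi_\psi$ is any network, such as a transformer or an LSTM, with $\|\varphi_\psi(x)\|\ge1$ for all $x$. A final normalization layer without gain ensures this. A model of *width* $m$ has parameters $\theta=(\psi,W,U)$, features $h$ and logits $z_\theta$:
$$h(x)=\mathrm{relu}(W\varphi_\psi(x))\in\mathbb R^m,\qquad z_\theta(x)=Uh(x).$$
The *output vector* $u_j$ of neuron $j$ is the projection of column $j$ of $U$ onto $V$.

**Saturation regime.** Let $L$ be the population cross-entropy. A model is *saturated* if it predicts $p_x$ for all $x$, that is, $\sum_jh_j(x)u_j=f_x$. For $f\in V$ and $p=\mathrm{softmax}(f)$, define
$$|u|_f^2=\mathrm{Var}_{y\sim p}(u_y),\qquad s(f)=\sqrt{1-\|p\|^2},\qquad \beta(f)=\sqrt{|f|_f/s(f)}.$$
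At a saturated model, the Bartlett identity (see [1]) gives
$$\mathrm{Tr}\,\nabla^2L(\theta)=\mathbb E_x\sum_i|\partial_{\theta_i}z_\theta(x)|_{f_x}^2.\tag{1}$$
If a ReLU is exactly at its kink, we take (1) with $\mathrm{relu}'(0)=0$ as the definition. The models we construct avoid kinks.

**Downstream evaluation.** A *task* is a 1-Lipschitz function $g:\mathcal F\to[-1,1]$, and $\mathcal G$ is the set of tasks. Downstream inputs have the same law as the pre-training contexts. We probe the normalized features $\bar h=h/\|h\|$ and set
$$\mathrm{Err}(\theta)=\sup_{g\in\mathcal G}\ \min_{v\in\mathbb R^m}\ \mathbb E_x\big(v^\top\bar h(x)-g(f_x)\big)^2.$$

### 3.2 Results

Define the *floor* and the *excess trace* by
$$\Phi=2\,\mathbb E_x\sqrt{(1-\|p_x\|^2)\,\mathrm{Var}_{y\sim p_x}(\log p_x(y))},\qquad \Delta(\theta)=\mathrm{Tr}\,\nabla^2L(\theta)-\Phi.$$
The floor depends only on the language, so ranking models by $\Delta$ is the same as ranking them by flatness.

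**Lemma 3.2.** For a saturated model, let
$$\delta(x)=\sum_{j:\,h_j(x)>0}\Big|u_j-\frac{h_j(x)}{\beta(f_x)^2}f_x\Big|_{f_x}^2.$$
Then $\Delta(\theta)\ge\mathbb E\,\delta(x)$. If $\|\varphi_\psi(x)\|=1$ for all $x$, the difference is exactly the contribution of $\psi$ to (1).

## 4 Flatter Models Solve Every Lipschitz Task

**Main intuitions.** By Lemma 3.2, the active output vectors of a flat model point almost in the direction of $f_x$. Extend the task to a Lipschitz function $G$ that is *homogeneous*, meaning $G(tu)=tG(u)$ for $t\ge0$. Such a function is linear along each ray, so
$$\sum_jh_j(x)\,G(u_j)\approx G\Big(\sum_jh_j(x)u_j\Big)=G(f_x).$$
The left side is a linear probe. Its weights are obtained by applying $G$ to the output vector of each neuron.

**Theorem 4.1.** For every saturated model and every task $g$, there is $v\in\mathbb R^m$ with $(v^\top\bar h(x)-g(f_x))^2\le C\delta(x)$ for all $x$. In particular,
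$$\mathrm{Err}(\theta)\le C\,\big(\mathrm{Tr}\,\nabla^2L(\theta)-\Phi\big).$$
On the unnormalized features, there is $v'$ with $\mathbb E|v'^\top h(x)-g(f_x)|\le C(\sqrt{\Delta(\theta)}+\Delta(\theta))$. These constants are polynomial in $1/\kappa$ and $1/\alpha$.

**Learning the probe.** Suppose we observe $n$ independent contexts with labels in $\{\pm1\}$ of conditional mean $g(f_x)$. The *risk* of an estimator $\hat g$ is $\mathbb E(\hat g(x)-g(f_x))^2$, averaged over the sample and a fresh context.

Let $\mathcal R_n$ be the infimum over all estimators of the worst-case risk on $\mathcal G$. The estimators may know the language exactly, so they include fine-tuning of any pre-trained model.

We use least squares with predictions clipped to $[-1,1]$. For wide models we regularize by pooling neurons. Given $S\subset\mathcal F$, assign neuron $j$ to a point $a(j)\in S$ at the smallest angle from $u_j$. The *pooled features* are
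$$P_a(x)=\sum_{j:\,a(j)=a}\|u_j\|\,\bar h_j(x),\qquad a\in S.$$
A linear function of them is still a linear probe on $\bar h$.

**Theorem 4.2.** For every $n$ there is $S\subset\mathcal F$, depending only on $n$ and the language, such that the following hold for every saturated model and every task.

(a) Clipped least squares on $\bar h$ has risk at most $C\big(\Delta(\theta)+m\log(2n)/n\big)$.

(b) Clipped least squares on the pooled features has risk at most $C\big(\Delta(\theta)+\mathcal R_n\log(2n)\big)$.

Part (b) compares the probe with the best algorithm *for the given language*. It needs no density or dimension assumption on $\mu$.

**Deep heads.** The same principle holds for plain deep ReLU networks, in which every layer contributes to the floor. Let $h^0=\varphi_\psi(x)$ have unit norm, let $h^l=\mathrm{relu}(W_lh^{l-1})$, and let $z_\theta=Uh^D$. Put
$$\gamma(f)=\big(s(f)^2|f|_f^{2D}\big)^{1/(D+1)},\qquad \Phi_D=(D+1)\,\mathbb E\,\gamma(f_x).$$

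**Theorem 4.3.** For every saturated model of this form and every task, some clipped linear probe on $h^D$ has mean squared error at most $C(\mathrm{Tr}\,\nabla^2L(\theta)-\Phi_D)$. The constant does not depend on $D$.

## 5 Larger Models Are Flatter, and the Flattest Are Nearly Optimal

We return to a single hidden layer in the head and determine how small $\Delta$ can be at a given width. The lower bound holds for every backbone. The upper bound needs a network that can fit the language.

**Assumption 5.1.** There are a *base network* $\varphi_0$ with unit-norm outputs in $\mathbb R^{d_0}$ and a matrix $A$ such that $f_x=A\varphi_0(x)$. The same outputs can be produced at parameters where the network is smooth and its Jacobian in the parameters is arbitrarily small.

The second condition is automatic at a smooth point of a scale-invariant network, such as those in [19]. Multiplying the parameters by $M$ keeps the outputs and divides the Jacobian by $M$. For *every* language, the assumption holds for a sufficiently wide one-layer transformer with a final normalization (Appendix C.1).

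**Architecture.** The architecture $\mathcal A_m$ consists of the base network, a ReLU MLP with biases, normalization to unit length, and a head of width $m$. The size of the MLP is a fixed, sufficiently large polynomial in $m+d_0$. All parameters count toward the Hessian. Let $\Delta_m$ be the infimum of $\Delta(\theta)$ over saturated models in $\mathcal A_m$.

**Benchmarks.** The quantization error of the language is
$$q_m=\min_{S\subset\mathcal F,\ |S|\le m}\mathbb E\,\mathrm{dist}(f_x,S)^2.$$
The best downstream error at capacity $m$ is
$$\mathcal E_m=\inf_{\mathcal H}\ \sup_{g\in\mathcal G}\ \inf_{H\in\mathcal H}\ \mathbb E\big(H(x)-g(f_x)\big)^2.$$
Here $\mathcal H$ ranges over all classes of real functions of the context for which the sets $\{H>0\}$ have VC dimension at most $m$. This includes linear probes, clipped or not, on any $m$-dimensional representation.

**Main intuitions.** A model near the floor needs neurons that are localized in logit space and nearly binary. One indicator per quantization cell has both properties, but it does not fit the logits exactly. Correcting a residual of size $\rho$ with linear neurons costs excess trace of order $\rho$, and we can afford only $\rho^2$. We therefore write the residual in signed binary digits. Later digits receive less weight, so their neurons may be less localized.

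**Theorem 5.2.** Let $m\ge1$ and $\varepsilon\in(0,1/2]$. In (b)–(d), suppose that Assumption 5.1 holds.

(a) We have $q_{\lceil Cm\rceil}\le C\mathcal E_m$. Every saturated model of width $m$ satisfies $\mathcal E_m\le\mathrm{Err}(\theta)\le C\Delta(\theta)$.

(b) If $m'\ge Cm\log^2(1/\varepsilon)$, then $\Delta_{m'}\le C(q_m+\varepsilon)$.

(c) If $m'\ge Cm\log^2(1/\varepsilon)$, then **every** saturated model in $\mathcal A_{m'}$ with $\Delta(\theta)\le\Delta_{m'}+\varepsilon$ satisfies
$$\mathrm{Err}(\theta)\le C(\mathcal E_m+\varepsilon).$$
Moreover, for each $n$ there is a width $m'$ at which the unpooled probe has risk at most $C\mathcal R_n\log^3(2n)$ on every saturated model with $\Delta(\theta)\le\Delta_{m'}+1/n$.

(d) Suppose that $d>0$ and that, for every $\rho\le1$, the set $\mathcal F$ is covered by $N_0\rho^{-d}$ balls of radius $\rho$ centered in $\mathcal F$. Then $\Delta_m\le C'm^{-2/d}$ for $m\ge C'$, where $C'$ also depends on $N_0$ and $d$.

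Parts (a) and (b) identify three quantities, up to constants, an additive $\varepsilon$ and a logarithmic change of width. They are the least excess trace, the quantization error and the best possible downstream error. The first is defined without reference to any downstream task.

## 6 Flatness Provably Exposes Latent Variables

**Pre-training distribution.** Suppose the missing token is emitted by a latent symbol in $[k]$, and is independent of the context given that symbol. Then $p_x=Ob(x)$, where $O\in\mathbb R^{c\times k}$ is the emission matrix and $b(x)$ is the posterior of the symbol. This covers the hidden state of an HMM, the nonterminal above the masked word in a PCFG in Chomsky normal form, and the topic of a word in a topic model.

**Theorem 6.1.** Let $k\ge2$ and $c\ge2k+1$. For almost every positive column-stochastic $O$, Assumption 3.1 holds, and so do the following statements. All constants depend only on $O$, and not on the transitions, the grammar or the sentence length.

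(a) On every saturated model, every 1-Lipschitz function of $b(x)$ with values in $[-1,1]$ has a linear probe with mean squared error at most $C\Delta(\theta)$. Some linear classifier predicts the latent symbol within $C\sqrt{\Delta(\theta)}$ of the Bayes error.

(b) Under Assumption 5.1, $\Delta_m\le Cm^{-2/(k-1)}$ for $m\ge C$.

(c) Consider the topic model with $T$ words per document and a uniform prior on topic proportions. For $C\le m\le T^{(k-1)/2}/C$, both $\Delta_m$ and $\mathcal E_m$ have order $m^{-2/(k-1)}$. So does $\mathrm{Err}(\theta)$ for every saturated model in $\mathcal A_m$ with $\Delta(\theta)\le2\Delta_m$.

The last result marks the limits of these guarantees.

**Proposition 6.2.** In (a)–(c), suppose that Assumption 5.1 holds.

(a) *The loss is not enough.* For every $m\ge2r$, some saturated model in $\mathcal A_m$ has $\mathrm{Err}(\theta)\ge\mathcal E_c$. Linear probes on $p_x$ obey the same lower bound. In Theorem 6.1(c), $\mathcal E_c\ge1/C$ for all large $T$.

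(b) *Tasks must depend on the conditional probability.* The features of the models built for Theorem 5.2 depend on $x$ only through $f_x$. On any target $Y(x)$, every probe on them has error at least $\mathbb E\,\mathrm{Var}(Y(x)\mid f_x)$.

(c) *At the floor, features become orthogonal.* If $m\ge|\mathcal F|$, then $\Delta_m=0$. Along any sequence of saturated models with $\Delta(\theta)\to0$, we have $\langle\bar h(x),\bar h(x')\rangle\to0$ whenever $f_x\ne f_{x'}$.

(d) *Assumption 3.1(ii) is needed.* For each $m$ there is a language satisfying (i), with $\kappa$ fixed, for which $\mathcal E_m\ge m^{-2}/C$ although a saturated model of width $m$ has $\Delta(\theta)\le C4^{-m}$.

In the limit of (c), ridge regression with a fixed penalty predicts zero on every context whose logits did not occur in the labeled sample. This is why Theorem 4.2 either pays for the width or pools the neurons.

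## 7 Conclusion

For models with a ReLU head, three observations of [1] have a common explanation. Flatness localizes neurons in the space of conditional probabilities. This makes nonlinear functions of those probabilities linearly decodable, which a look-up table cannot do. Wider models can localize more finely, and the flattest ones do so almost optimally.

Several questions remain. Our proofs use a ReLU head that no residual connection bypasses, and they evaluate features on the same kind of context used in pre-training. The constants in Theorems 4.2(b) and 5.2 can be exponential in the vocabulary size. Finally, the bound of Theorem 4.1 can only decrease along the limiting SGD flow of [1], but we do not know how far it decreases.

## References

[1] H. Liu, S. M. Xie, Z. Li, T. Ma. Same pre-training loss, better downstream: Implicit bias matters for language models. arXiv:2210.14199, 2022.

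[2] N. Saunshi, S. Malladi, S. Arora. A mathematical exploration of why language models help solve downstream tasks. ICLR, 2021.

[3] C. Wei, S. M. Xie, T. Ma. Why do pretrained language models help in downstream tasks? An analysis of head and prompt tuning. NeurIPS, 2021.

[4] R. Li, M. Trapp, M. Klasson, A. Solin. Flatness improves backbone generalisation in few-shot classification. arXiv:2404.07696, 2024.

[5] C. O'Neill, M. Jayasekara, H. Partridge. Post-training science for supervised fine-tuning. arXiv:2609.01244, 2026.

[6] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.

[7] A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.

[8] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

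[9] L. Ding, D. Drusvyatskiy, M. Fazel, Z. Harchaoui. Flat minima generalize for low-rank matrix recovery. Information and Inference, 2024.

[10] K. Gatmiry, Z. Li, C.-Y. Chuang, S. Reddi, T. Ma, S. Jegelka. The inductive bias of flatness regularization for deep matrix factorization. 2023.

[11] K. Wen, Z. Li, T. Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. arXiv:2307.11007, 2023.

[12] H. Vardhan, H. Taheri, A. Mazumdar. Flatness and generalization: Learning multi-index models with homogeneous neural networks. arXiv:2606.04429, 2026.

[13] S. Chen, S. Recanatesi, E. Shea-Brown. A simple connection from loss flatness to compressed neural representations. TMLR, 2026.

[14] A. Sengupta, M. Tepper, C. Pehlevan, A. Genkin, D. Chklovskii. Manifold-tiling localized receptive fields are optimal in similarity-preserving neural networks. NeurIPS, 2018.

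[15] S. Graf, H. Luschgy. *Foundations of Quantization for Probability Distributions.* Springer, 2000.

[16] V. Maiorov, J. Ratsaby. On the degree of approximation by manifolds of finite pseudo-dimension. Constructive Approximation, 1999.

[17] M. Kesseböhmer, L. Wiegmann. Approximation order of Kolmogorov, Gel'fand, and linear widths for Sobolev embeddings in euclidian measure spaces. arXiv:2303.01320, 2023.

[18] R. Mettu, C. G. Plaxton. The online median problem. SIAM Journal on Computing, 2003.

[19] Z. Li, S. Bhojanapalli, M. Zaheer, S. Reddi, S. Kumar. Robust training of neural networks using scale invariant architectures. ICML, 2022.

[20] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.

[21] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

## A Omitted Proofs in Section 3

We use the following elementary bounds throughout. For $u\in V$ and $f\in\mathcal F$,
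$$\kappa\|u\|^2\le|u|_f^2\le\|u\|^2,\qquad \kappa\le s(f)^2\le1,\qquad \alpha\le\|f\|\le F:=\sqrt c\,\log(1/\kappa).\tag{2}$$
The first follows from $|u|_f^2=\min_a\sum_yp_y(u_y-a)^2$. The lower bound on $\|f\|$ is Assumption 3.1(ii) with $t=0$.

The functions $s(f)^2$ and $|f|_f^2$ are Lipschitz on $\{\|f\|\le F\}$ and bounded below on $\mathcal F$. Hence $\beta$, $1/\beta$ and $f\mapsto f/\beta(f)^2$ are bounded and Lipschitz on $\mathcal F$, with constants polynomial in $1/\kappa$ and $1/\alpha$.

*Proof of Lemma 3.2.* Fix $x$ and omit it from the notation. Sums over $j$ run over the active neurons.

The derivative of the logits in $U_{yj}$ is $h_j$ times the $y$-th coordinate vector. That vector has squared seminorm $p_y(1-p_y)$, so $U$ contributes $s^2\|h\|^2$ to (1). The derivative in $W_{ja}$ is $\varphi_a$ times column $j$ of $U$ if $j$ is active, and zero otherwise. So $W$ contributes $\|\varphi\|^2\sum_j|u_j|_f^2$.

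Expanding the squares, and using $\sum_jh_ju_j=f$ and $\beta^{-2}=s/|f|_f$, gives
$$\delta=\sum_j|u_j|_f^2-2s|f|_f+s^2\|h\|^2.$$
The head therefore contributes at least $2s|f|_f+\delta$, with equality when $\|\varphi\|=1$. The backbone contributes a nonnegative amount, and $\Phi=2\,\mathbb E[s|f|_f]$. ∎

## B Omitted Proofs in Section 4

### B.1 Proofs of Theorems 4.1 and 4.3

**Lemma B.1.** Let $g:\mathcal F\to[-B,B]$ be $\ell$-Lipschitz. Then $g$ extends to a homogeneous $\Lambda$-Lipschitz function on $V$, where $\Lambda=\ell+(\ell F+B)/\alpha$.

**Lemma B.2.** Fix a saturated model and a context. Let $G$ be homogeneous and $\Lambda$-Lipschitz. For both $t=1/\beta(f)$ and $t=1/\|h\|$,
$$\Big|\sum_j\bar h_jG(u_j)-t\,G(f)\Big|\le2\Lambda\sqrt{\delta/\kappa}.$$
Moreover, $\big|\|h\|-\beta(f)\big|\le C\sqrt\delta$.

*Proof of Theorem 4.1.* Extend the product $\beta g$ to $G$ by Lemma B.1, and put $v_j=G(u_j)$. Lemma B.2 with $t=1/\beta$ gives the pointwise bound. Lemma 3.2 gives its average.

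For the unnormalized features, extend $g$ itself and take $t=1/\|h\|$. Multiplying by $\|h\|\le C(1+\sqrt\delta)$ bounds the error by $C(\sqrt\delta+\delta)$. Take expectations and apply Jensen's inequality. ∎

*Proof of Lemma B.1.* For $f,f'\in\mathcal F$ and $t\ge0$, Assumption 3.1(ii) gives
$$|g(f)-tg(f')|\le\ell\|f-tf'\|+(\ell F+B)|1-t|\le\Lambda\|f-tf'\|.$$
Use McShane's formula,
$$G(u)=\inf_{t\ge0,\ f'\in\mathcal F}\big\{tg(f')+\Lambda\|u-tf'\|\big\}.$$
Since $\Lambda\|f'\|\ge B$, the infimum is at least $-\Lambda\|u\|$. Thus $G$ is finite, $\Lambda$-Lipschitz and homogeneous. The first display shows that $G=g$ on $\mathcal F$. ∎

*Proof of Lemma B.2.* We have $h\ne0$ because $f\ne0$. By Cauchy–Schwarz and (2),
$$\sum_j\bar h_j\,\|u_j-\beta^{-2}h_jf\|\le\sqrt{\delta/\kappa}.$$
Put $t_0=\|h\|/\beta^2$ and $t_1=1/\|h\|$. Homogeneity gives $\sum_j\bar h_jG(\beta^{-2}h_jf)=t_0G(f)$. Saturation gives $\sum_j\bar h_ju_j=t_1f$. Therefore
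$$\Big|\sum_j\bar h_jG(u_j)-t_0G(f)\Big|\le\Lambda\sqrt{\delta/\kappa},\qquad |t_1-t_0|\,\|f\|\le\sqrt{\delta/\kappa}.$$
Since $|G(f)|\le\Lambda\|f\|$, the claim holds for every $t$ between $t_0$ and $t_1$. This includes $t_1$ and $1/\beta=\sqrt{t_0t_1}$. Finally, $|\|h\|-\beta|=\beta^2|t_0-1/\beta|\le C\sqrt\delta$. ∎

*Proof of Theorem 4.3.* Fix $x$. Put $a_l=\|h^l\|^2>0$, and define
$$t_l=a_{l-1}|f|_f^2/a_l\quad(1\le l\le D),\qquad t_{D+1}=s^2a_D.$$
The product of these $D+1$ numbers is $\gamma^{D+1}$.

Let $J_l$ be the Jacobian of the centered logits in the preactivations of layer $l$. Its columns vanish at inactive units, and $J_lh^l=f$ by homogeneity. The matrix $W_l$ contributes $a_{l-1}$ times the sum of the squared seminorms of these columns to (1). By Cauchy–Schwarz this is at least $t_l$. For $l=D$ it equals $t_D+a_{D-1}\Gamma$, where
$$\Gamma=\sum_{j:\,h^D_j>0}\big|u_j-h^D_jf/a_D\big|_f^2.$$
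The matrix $U$ contributes $t_{D+1}$. So the excess $\delta_D$ of the integrand of (1) over $(D+1)\gamma$ satisfies
$$\delta_D\ge a_{D-1}\Gamma+\gamma\sum_{l=1}^{D+1}\Big(\frac{t_l}\gamma-1-\log\frac{t_l}\gamma\Big).$$
Every term on the right is nonnegative.

Extend $g$ by Lemma B.1 and put $v_j=G(u_j)$. As in Lemma B.2,
$$(v^\top h^D-g(f))^2\le\frac{\Lambda^2a_D\Gamma}{\kappa}\le\frac{\Lambda^2|f|_f^2\,\delta_D}{\kappa\,t_D}.$$
If $\delta_D\le\gamma/2$, then $t_D\ge\gamma/4$, because $\frac14-1+\log4>\frac12$. The squared error is then at most $C\delta_D/\gamma$. Otherwise the clipped squared error is at most $4\le8\delta_D/\gamma$. Finally, $\gamma\ge\min(s^2,|f|_f^2)\ge\kappa\alpha^2$. ∎

### B.2 Proof of Theorem 4.2

The next lemma ties quantization to lower bounds for learning. It uses only $\mathcal F\subset\{\|f\|\le F\}$, and not Assumption 3.1(ii).

**Lemma B.3.** For every $\lambda\in(0,2]$ there are $M\ge\lambda$ and $S\subset\mathcal F$ such that

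(i) $|S|\le2M/\lambda$ and $\mathbb E\,\mathrm{dist}(f_x,S)^2\le16M$;

(ii) $M\le C(\mathcal E_m+m\lambda)$ for every $m\ge1$;

(iii) $M\le C\mathcal R_n$ if $\lambda=1/n$.

*Proof of Theorem 4.2.* We use [20, Theorem 11.3]. For labels in $[-1,1]$, clipped least squares over a linear space of dimension at most $K$ has risk at most $C_0K\log(2n)/n$ plus eight times the least mean squared approximation error of that space. Here $C_0$ is universal. Together with Theorem 4.1, this proves (a).

For (b), take $S$ from Lemma B.3 with $\lambda=1/n$. Define
$$N(u)=\min_{a\in S}\Big\|u-\|u\|\frac a{\|a\|}\Big\|.$$
This function is homogeneous and 2-Lipschitz, and $N(f)\le2\,\mathrm{dist}(f,S)$. Let $G$ extend $\beta g$ as before. Applying Lemma B.2 to $N$ gives
$$\Big|\sum_{a\in S}G\Big(\frac a{\|a\|}\Big)P_a-\sum_j\bar h_jG(u_j)\Big|\le\Lambda\sum_j\bar h_jN(u_j)\le C\big(\mathrm{dist}(f,S)+\sqrt\delta\big).$$
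So the pooled features have approximation error at most $C(\Delta(\theta)+M)$. There are at most $2nM$ of them, and $M\le C\mathcal R_n$. The least-squares bound now gives (b). ∎

*Proof of Lemma B.3.* All balls are closed. For $z\in\mathcal F$, let
$$\rho(z)=\min\{\rho>0:\ \rho^2\mu(B(z,\rho))\ge\lambda\},\qquad M=\int\rho^2\,d\mu.$$
Then $\sqrt\lambda\le\rho(z)\le\max(2F,\sqrt2)$. The function $\rho$ is 1-Lipschitz, since $B(z',\rho(z)+\|z-z'\|)\supset B(z,\rho(z))$. By minimality,
$$\rho(z)^2\mu\big(B(z,\rho(z)/2)\big)\le4\lambda.\tag{3}$$

*Step 1: a quantizer.* Scan $\mathcal F$ in nondecreasing order of $\rho$. Add $z$ to $S$ if no previously added point lies within $4\rho(z)$ of it. Then $\mathrm{dist}(z,S)\le4\rho(z)$ for every $z$, and the balls $B(z,\rho(z))$ with $z\in S$ are disjoint.

On each of these balls, $\rho\ge\frac34\rho(z)$. Indeed, a point of the ball with smaller radius would have been scanned before $z$. It would lie within $3\rho(z)$ of a point added before $z$, and $z$ would have been rejected. Hence $M\ge\frac9{16}\lambda|S|$, which proves (i).

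*Step 2: disjoint bumps.* Call $B(z,\rho(z)/8)$ the *core* of $z$, and put
$$w(z)=\rho(z)^2\mu\big(B(z,\rho(z)/8)\big).$$
Scan $\mathcal F$ in nonincreasing order of $w$. Keep $z$ if $B(z,\rho(z)/4)$ is disjoint from the corresponding balls already kept. Denote the kept points by $z_i$, and write $\rho_i=\rho(z_i)$, $w_i=w(z_i)$ and $Q=\sum_iw_i$. By (3), $w_i\le4\lambda$.

Each $y\in\mathcal F$ can be assigned to an index $i$ with $w(y)\le w_i$ and $\|y-z_i\|\le(\rho(y)+\rho_i)/4$. Since $\rho$ is 1-Lipschitz, this implies
$$\tfrac35\rho_i\le\rho(y)\le\tfrac53\rho_i,\qquad \|y-z_i\|\le\tfrac23\rho_i.$$
Take a maximal $\frac3{40}\rho_i$-separated subset of the points assigned to $i$. By comparing volumes, it has at most $19^r$ elements. Their cores cover all points assigned to $i$. The integral of $\rho^2$ over each such core is at most $(9/8)^2w_i$. Therefore
$$M\le2\cdot19^r\,Q.\tag{4}$$

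Define the bumps $\chi_i(y)=\min\{\rho_i/8,\ (\rho_i/4-\|y-z_i\|)_+\}$. For signs $\omega_i\in\{\pm1\}$, put
$$g_\omega=c_1\sum_i\omega_i\chi_i,\qquad c_1=\min\{1,\ 4/\max(2F,\sqrt2)\}.$$
The bumps are 1-Lipschitz and are supported on disjoint balls. So $g_\omega\in\mathcal G$ and $|g_\omega|\le1/2$. On core $i$, we have $g_\omega=c_1\omega_i\rho_i/8$.

*Step 3: approximation lower bound.* Let $\mathcal H$ be admissible for $\mathcal E_m$. Set $\mathrm{sgn}\,H=1$ where $H>0$, and $-1$ elsewhere. Draw a context $X_i$ conditioned on its logits lying in core $i$. For every $H$ and $\omega$,
$$\mathbb E(H-g_\omega)^2\ge\frac{c_1^2}{128}\,\mathbb E_X\Big[Q-\sum_i\omega_iw_i\,\mathrm{sgn}\,H(X_i)\Big].$$
For fixed points $X_i$ and uniform signs, a class of VC dimension at most $m$ satisfies
$$\mathbb E_\omega\sup_H\sum_i\omega_iw_i\,\mathrm{sgn}\,H(X_i)\le C_0\Big(m\sum_iw_i^2\Big)^{1/2},$$
with $C_0$ universal. This is Dudley's inequality combined with the VC covering bound for the probability measure proportional to $w_i^2$ [21, Theorems 8.1.3 and 8.3.18]. Since $\sum_iw_i^2\le4\lambda Q$, we obtain
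$$\mathcal E_m\ge\frac{c_1^2}{128}\big(Q-2C_0\sqrt{m\lambda Q}\big)\ge\frac{c_1^2}{128}\Big(\frac Q2-2C_0^2m\lambda\Big).$$
With (4), this proves (ii).

*Step 4: statistical lower bound.* We use Assouad's argument with $\lambda=1/n$. Two $\pm1$ labels with means $a$ and $-a$, where $|a|\le1/2$, have KL divergence at most $16a^2/3$. By (3), the two sample laws obtained by flipping $\omega_i$ therefore have KL divergence at most
$$\frac n{12}\,\rho_i^2\,\mu\big(B(z_i,\rho_i/4)\big)\le\frac13.$$
By Pinsker's inequality, their total variation distance is less than $1/2$.

Since $(t-a)^2+(t+a)^2\ge2a^2$, every estimator incurs risk at least $c_1^2w_i/128$ on core $i$, on average over $\omega_i$. Summing over the cores gives $\mathcal R_n\ge c_1^2Q/128$. With (4), this proves (iii). ∎

## C Omitted Proofs in Section 5

### C.1 Making the Contribution of the Backbone Small

Consider a ReLU MLP with $N$ affine layers, followed by normalization, at a point with no kinks and nonzero outputs. Multiply the weights of layer $l$ by $M\ge1$ and its biases by $M^l$.

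The unnormalized output is multiplied by $M^N$, while its derivative in any parameter of the MLP is $O(M^{N-1})$. So the normalized output is the same function of the input, and its Jacobian in these parameters is $O(1/M)$.

This verifies Assumption 5.1 for every language. Pad the contexts to a common length and encode each (position, token) pair as a one-hot vector. Use an attention layer whose query and key matrices are zero, as in [1]. The derivatives in both matrices vanish, and the layer outputs the average encoding.

These averages are distinct points on a sphere. One ReLU unit with a bias can therefore isolate each context. A linear layer and normalization then produce any prescribed unit vectors, such as $\big(f_x/2F,\ \sqrt{1-\|f_x\|^2/4F^2}\big)$. The scaling above makes the Jacobian arbitrarily small.

### C.2 Proof of Theorem 5.2

Fix an orthonormal basis $e_1,\dots,e_r$ of $V$. Coordinates and $\|\cdot\|_\infty$ refer to this basis.

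A *binary neuron* has an output vector $u$ and a fixed *on-value* $\eta>0$. Its activation is either $\eta$ or $0$. Its *cost* at $f$ is $\|u-\eta f/\beta(f)^2\|^2$ if it is on, and zero otherwise. By (2), the cost bounds its contribution to $\delta$.

**Lemma C.1.** Let $\rho>0$, and let $S_0,\dots,S_B$ be nonempty subsets of $\mathcal F$. There is a bank of $2r\sum_l|S_l|$ binary neurons with the following property. Suppose $f\in\mathcal F$ satisfies $\mathrm{dist}(f,S_l)\le\rho(3/2)^l$ for all $l$. Then some subset of the bank can be switched on so that its total output is $f-\xi$, with $\|\xi\|_\infty\le\rho2^{-B}$, and its total cost is at most $C\rho^2$.

*Proof of Theorem 5.2.*

**Part (a).** For $\epsilon\in(0,1]$, apply Lemma B.3 with $\lambda=(\mathcal E_m+\epsilon)/m$. This is at most 2 because $\mathcal E_m\le1$. By (ii), $M\le C(\mathcal E_m+\epsilon)$. By (i), $|S|\le Cm$ and $q_{\lceil Cm\rceil}\le C(\mathcal E_m+\epsilon)$. Let $\epsilon\to0$.

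Signs of linear functions of $m$ features have VC dimension at most $m$, so $\mathcal E_m\le\mathrm{Err}(\theta)$. The last inequality is Theorem 4.1.

**Part (b).** We first specify the activations and then realize them in $\mathcal A_{m'}$.

*Binary neurons.* Let $S$ attain $q_m$. For each $f$, let $a\in S$ be a nearest point. Let $\rho_f$ be the least element of $\{2^i\sqrt\varepsilon:i\ge0\}$ that is at least $\sqrt r\,\|f-a\|_\infty$. Then
$$\mathrm{dist}(f,S)\le\rho_f,\qquad \rho_f^2\le\varepsilon+4r\,\mathrm{dist}(f,S)^2.$$
At most $C\log(1/\varepsilon)$ values of $\rho_f$ occur. For each value $\rho$, build the bank of Lemma C.1 with every $S_l=S$, choosing $B\le C\log(1/\varepsilon)$ so that $\rho2^{-B}\le\varepsilon$.

On input $f$, use only the bank for $\rho_f$. The expected cost is at most $C(q_m+\varepsilon)$, and the residual satisfies $\|\xi\|_\infty\le\varepsilon$.

*Exact saturation.* Add $2r$ correction neurons with
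$$u_{i,\pm}=\pm\sqrt\varepsilon\,e_i,\qquad h_{i,\pm}=\sqrt\varepsilon\pm\frac{\xi_i}{2\sqrt\varepsilon}\in\Big[\frac{\sqrt\varepsilon}2,\frac{3\sqrt\varepsilon}2\Big].\tag{5}$$
Their total output is $\xi$, and they contribute at most $C\varepsilon$ to $\delta$. The logits are now exactly $f$. We have used at most $Cm\log^2(1/\varepsilon)$ neurons, and $\mathbb E\delta\le C(q_m+\varepsilon)$. Any remaining neurons are binary neurons that are always off.

*Realization.* Let $\zeta\in\{\pm1\}^{m'}$ record which neurons are on. The nearest points, the scale $\rho_f$ and the signs chosen in Lemma C.1 are determined by polynomially many threshold tests. Each test is affine in $f=A\varphi_0(x)$ and the outcomes of earlier tests. Ties are broken in a fixed order.

On a finite set of inputs, for large $M$,
$$\mathbf 1[t\ge0]=\mathrm{relu}(Mt+2)-\mathrm{relu}(Mt+1),$$
and neither unit is at a kink. A value is carried through a layer by adding and subtracting a large bias. Unused units receive a negative bias. So an MLP of polynomial size computes $(\varphi_0(x),\zeta,1)$ without kinks.

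This vector has constant norm $\sqrt{m'+2}$, so normalization only rescales it. Give binary neuron $j$ the preactivation $\eta_j\zeta_j$, and give the correction neurons the preactivations (5). The residual $\xi$ is linear in $(\varphi_0,\zeta,1)$. Hence all preactivations are linear in the output of the backbone, and none is zero.

Assumption 5.1 and Appendix C.1 make the Jacobian of the backbone arbitrarily small without changing its outputs. Lemma 3.2 now gives $\Delta_{m'}\le\mathbb E\delta$.

**Part (c).** Apply (b) with $\lceil Cm\rceil$ in place of $m$, and then (a). This gives $\Delta_{m'}\le C(\mathcal E_m+\varepsilon)$, and Theorem 4.1 proves the first claim.

For the second claim, use Lemma B.3 with $\lambda=1/n$, and (b) with $m=|S|$ and $\varepsilon=1/(2n)$. We obtain a width $m'\le CnM\log^2(2n)$ with $\Delta_{m'}\le CM$. Now apply Theorem 4.2(a) and $1/n\le M\le C\mathcal R_n$.

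**Part (d).** Use a single bank with $\rho=\sqrt\varepsilon$ and $B=\lceil\log_2(1/\rho)\rceil$. Let $S_l$ be the centers of a smallest cover at radius $\rho(3/2)^l$. Then
$$\sum_l|S_l|\le N_0\sum_{l=0}^B\big(1+\rho^{-d}(2/3)^{ld}\big)\le C'\varepsilon^{-d/2}.$$
The rest of the construction is unchanged and gives excess trace at most $C\varepsilon$. Choose $\varepsilon$ to be a large constant times $m^{-2/d}$. ∎

*Proof of Lemma C.1.* Let $t_l=3^{-l}/\sum_{l'=0}^B3^{-l'}$. These weights sum to one, and $\frac23\,3^{-l}\le t_l\le3^{-l}$. For each level $l$, center $a\in S_l$, coordinate $i$ and sign $\omega$, create a neuron with
$$\eta=\beta(a)\sqrt{t_l/r},\qquad u=\frac1\eta\Big(\frac{t_l}r\,a+\omega\rho2^{-l}e_i\Big).$$

Given $f$, let $a_l$ be a nearest point of $S_l$, and put $y=f-\sum_lt_la_l$. Then
$$\|y\|\le\sum_lt_l\,\rho(3/2)^l\le2\rho.$$
For each coordinate $i$, choose $\omega_{l,i}$ successively as the sign of $y_i-\sum_{l'<l}\omega_{l',i}\rho2^{-l'}$, with sign $+1$ at zero. By induction, the remainder after level $l$ has absolute value at most $\rho2^{-l}$.

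Switch on the neurons $(l,a_l,i,\omega_{l,i})$. Their total output is
$$\sum_lt_la_l+\sum_{l,i}\omega_{l,i}\,\rho2^{-l}e_i=f-\xi,\qquad\|\xi\|_\infty\le\rho2^{-B}.$$
For each of them,
$$u-\frac{\eta f}{\beta(f)^2}=\eta\Big(\frac{a_l}{\beta(a_l)^2}-\frac f{\beta(f)^2}\Big)+\frac{\omega_{l,i}\,\rho2^{-l}}\eta\,e_i.$$
Its cost is therefore at most
$$C\rho^2\big(3^{-l}(9/4)^l+3^l4^{-l}\big)=2C\rho^2(3/4)^l.$$
Summing over $i$ and $l$ completes the proof. ∎

## D Omitted Proofs in Section 6

*Proof of Theorem 6.1.*

**The assumption.** For $b$ in the simplex, let $f(b)$ be the projection of $\log(Ob)$ onto $V$. Rescaling the columns of $O$ does not change the image of $f$. We may therefore treat the rows $o_y\in(0,\infty)^k$ as free variables.

Almost every $O$ has full column rank. In that case $b$ is the normalization of $O^+\mathrm{softmax}(f(b))$, where $O^+$ is the pseudoinverse. So $f$ is a smooth bi-Lipschitz embedding of the simplex.

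We claim that, for almost every $O$, neither of the following systems has a solution:
$$\log(o_y^\top b)=t\log(o_y^\top b')+a\quad\text{for all }y,\qquad b\ne b';\tag{6}$$
$$\frac{o_y^\top v}{o_y^\top b}=\log(o_y^\top b)+a\quad\text{for all }y,\qquad v\ne0,\ \textstyle\sum_iv_i=0.\tag{7}$$
Here $t,a\in\mathbb R$. The vectors $b,b'$ range over the affine hull of the simplex, wherever the logarithms are defined.

Each system has at most $2k$ unknowns besides $O$. Equation $y$ involves only the row $o_y$ of $O$. Its gradient in that row is nonzero, because $b,b'$ (respectively $b,v$) are linearly independent. The solutions therefore form a manifold of dimension at most $ck+2k-c<ck$. Its projection to the space of matrices has measure zero, which proves the claim. Taking $t=0$ in (6) also shows that $f$ never vanishes.

Suppose no $\alpha>0$ works on the image of $f$. Then there are $b_n\to b$, $b_n'\to b'$ and $t_n\to t\in[0,\infty]$, with $t_n\ne1$, such that
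$$\|f(b_n)-t_nf(b_n')\|=o(|1-t_n|).$$

- If $t=\infty$, then $f(b')=0$, which is impossible.
- If $t$ is finite and $t\ne1$, then $f(b)=tf(b')$. Either $b=b'$ and $f(b)=0$, or (6) has a solution.
- If $t=1$, then $f(b_n)-f(b_n')=(t_n-1)(f(b')+o(1))$. Since $f$ is bi-Lipschitz, $b=b'$ and a subsequence of $(b_n-b_n')/(t_n-1)$ converges to some $v$. The derivative of $f$ at $b$ in direction $v$ is $f(b)\ne0$, so (7) has a solution.

Each case is a contradiction, so Assumption 3.1(ii) holds. Condition (i) holds with $\kappa$ equal to the least entry of the stochastic matrix $O$.

**Parts (a) and (b).** A bounded Lipschitz function of $b(x)$ is a constant multiple of a task, so Theorem 4.1 applies. In particular, it gives probes $\hat b_i$ for the coordinates of $b$. The classifier $\arg\max_i\hat b_i$ has excess error at most $2\,\mathbb E\max_i|\hat b_i-b_i|\le C\sqrt{\Delta(\theta)}$. Part (b) is Theorem 5.2(d) with $d=k-1$.

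**Part (c).** Let $\pi$ be the vector of topic proportions, so that $b(x)=\mathbb E[\pi\mid x]$. Let $\hat p$ be the empirical distribution of the $T-1$ visible words. The posterior mean minimizes squared error, so
$$\mathbb E\|b(x)-\pi\|^2\le\mathbb E\|O^+\hat p-\pi\|^2\le C/T.$$
By comparing volumes, $\pi$ is at distance at least $K^{-1/(k-1)}/C$ from any $K$ given points with probability at least $1/2$. The triangle inequality in $L^2$ and the bi-Lipschitz property give
$$\sqrt{q_K}\ge K^{-1/(k-1)}/C-C/\sqrt T.$$
Theorem 5.2(a) gives the lower bounds in the stated range. Part (b) and Theorem 5.2(a) give the upper bounds. ∎

*Proof of Proposition 6.2.*

**Part (a).** Use only the correction neurons (5), with $\xi=f$ and $\varepsilon=F$. The model is saturated. Its features lie in the span of the constant function and the coordinates of $f$, which has dimension at most $c$. Dividing all features by $\|h\|$ does not increase the dimension. The coordinates of $p_x$ also span at most $c$ dimensions. Both errors are therefore at least $\mathcal E_c$. For the topic model, combine Theorem 5.2(a) with the lower bound on $q_K$ above.

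**Part (b).** The activations in Appendix C.2 are defined as functions of $f_x$, and the conditional mean minimizes squared error.

**Part (c).** For each $f\in\mathcal F$, use one binary neuron with $\eta=\beta(f)$ and $u=f/\beta(f)$, switched on only at $f$. Then $\delta=0$, and the realization in Appendix C.2 gives $\Delta_m=0$.

Now consider any saturated model. Let neuron $j$ be active on contexts $x,x'$ with logits $f,f'$. Put $a=h_j(x)/\beta(f)^2$ and $a'=h_j(x')/\beta(f')^2$, and assume by symmetry that $a\ge a'$. Assumption 3.1(ii) gives $\|f-f'\|\le(1+F/\alpha)\|f-(a'/a)f'\|$. Hence
$$aa'\|f-f'\|^2\le C\|af-a'f'\|^2\le2C\big(\|u_j-af\|^2+\|u_j-a'f'\|^2\big).$$
Summing over $j$ yields
$$\langle h(x),h(x')\rangle\,\|f-f'\|^2\le C\big(\delta(x)+\delta(x')\big).$$
If $\Delta(\theta)\to0$, then $\delta\to0$ on each of the finitely many contexts. Also $\|h\|\to\beta>0$ by Lemma B.2, and the claim follows.

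**Part (d).** Take $c=2$ and a unit vector $e\in V$. Let $\mu$ be uniform on a sufficiently fine grid in $\{te:1\le t\le2\}$. The first inequality of Theorem 5.2(a) relies only on Lemma B.3, so it still applies. It gives $\mathcal E_m\ge m^{-2}/C$.

Put $H(f)=\|f\|^2/\beta(f)^2$, which is bounded above and below by positive constants, and let $H^*$ be its maximum. Set $u_j=\sqrt{2^{-j}H^*}\,e$ for $j\in[m]$.

By binary expansion, each $f$ has a nonempty set $I\subset[m]$ for which $\Sigma=\sum_{j\in I}\|u_j\|^2$ is within $2^{-m}H^*$ of $H(f)$. Since $\Sigma\ge2^{-m}H^*$, this also gives $\Sigma\ge H(f)/2$.

Activate the neurons in $I$ with $h_j=\|u_j\|\,\|f\|/\Sigma$. Their output is exactly $f$, and
$$\delta\le\frac{(\Sigma-H(f))^2}{\Sigma}\le C4^{-m}.$$
The transformer of Appendix C.1 can serve as a backbone for any prescribed preactivations, with an arbitrarily small Jacobian. Lemma 3.2, whose proof needs only $f_x\ne0$, completes the proof. ∎
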